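\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\title[The logarithmic Sobolev constant on nilpotent groups]%
{On the size of the logarithmic Sobolev constant\\ for the heat kernel on nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Esp}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
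\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CP}{C_{\mathrm{P}}}

\begin{document}

\begin{abstract}
  We prove that on a connected nilpotent Lie group of dimension $n\geq2$ and
  step $s$, the heat kernel of every left-invariant sub-Laplacian satisfies
  H.-Q. Li's gradient bound and the logarithmic Sobolev inequality with
  constants at most $n^{Cs}$, where $C$ is universal. When $s\geq2$ and $n$
  exceeds a fixed power of $s$, this is optimal up to the value of $C$: we
  construct Carnot groups whose Poincaré constant is at least $n^{cs}$. With no
  restriction on the step, the worst constant in large dimension $n$ lies
  between $\e^{cn}$ and $\e^{Cn\log n}$. The upper bound rests on an extension
  to all Carnot groups, with constants polynomial in $n$, of the Brownian bridge
  estimate of Bonnefont, Chafaï and Herry. The lower bound comes from
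  reconstructing a Brownian motion on $\mathrm{SL}_2(\dR)$, to precision
  $n^{-cs}$, from the endpoint of a nilpotent Brownian motion.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Nilpotent groups and our main results}
\label{se:intro}

The Gaussian logarithmic Sobolev inequality of Gross \cite{Gross} has constant
$2$ in every dimension. Bonnefont, Chafaï and Herry \cite{BCH} kept this
constant on Carnot groups of step two, at the cost of an energy which involves
vertical derivatives and Brownian bridges. With the natural, horizontal energy,
the inequality is due to H.-Q. Li \cite{Li} for the Heisenberg group and to
Baudoin and Yang \cite{BY} for all nilpotent groups. Since the main use of a
logarithmic Sobolev inequality is in high dimension, one would like to know how
much of its independence of the dimension survives non commutativity. We show
that the worst constant is polynomial in the dimension, with a degree of the
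order of the step.

\subsection*{The model}

Let $G$ be a connected nilpotent Lie group of dimension $n\geq2$, with identity
$e$ and Lie algebra $\fg$. Its \emph{step} $s$ is the largest length of a
nonzero iterated bracket. We fix linearly independent generators
$X_1,\dots,X_d$ of $\fg$. An element $Z\in\fg$ acts as a left-invariant vector
field $Z$ and as a right-invariant vector field $\hat Z$. We set
\[
\nabla f=(X_1f,\dots,X_df),\qquad \Delta=X_1^2+\dots+X_d^2 .
\]

\subsubsection*{The heat process}
Let $W$ be a standard Brownian motion on $\dR^d$ and let $H$ solve
$\mathrm{d}H_t=\sum_iX_i(H_t)\circ\mathrm{d}W^i_t$ with $H_0=e$. Its generator is
$\frac12\Delta$ and its semigroup is $P_tf(g)=\Esp f(gH_t)$. We write $\gamma_t$
for the law of $H_t$ and $p_t$ for its density with respect to a Haar measure.

\subsubsection*{Carnot groups}
The group is a \emph{Carnot group} of \emph{rank} $d$ if it is simply connected
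and $\fg=V_1\oplus\dots\oplus V_s$, with $V_1=\mathrm{span}(X_1,\dots,X_d)$ and
$V_{j+1}=[V_1,V_j]$. The dilation $\delta_r$ multiplies $V_j$ by $r^j$, and the
homogeneous dimension is $Q=\sum_jj\dim V_j\leq n^2$. We denote by $|g|$ the
Carnot\,--\,Carathéodory distance from $e$ to $g$. One has
\[
p_t=t^{-Q/2}p_1\circ\delta_{1/\sqrt t},\qquad p_t(g^{-1})=p_t(g)\leq p_t(e).
\]

\subsubsection*{Logarithmic Sobolev inequalities}
Let $\Ent_\mu(f)=\Esp_\mu(f\log f)-\Esp_\mu(f)\log\Esp_\mu(f)$. We denote by
$K$, $\CLS$ and $\CP$ the best constants such that
\begin{gather*}
|\nabla P_tf|\leq K\,P_t|\nabla f|,\\
\Ent_{\gamma_t}(f^2)\leq \CLS\,t\Esp_{\gamma_t}|\nabla f|^2,\qquad
\Var_{\gamma_t}(f)\leq \CP\,t\Esp_{\gamma_t}|\nabla f|^2
\end{gather*}
for all $t>0$ and all smooth $f$ such that $f$ and $\nabla f$ are bounded.
Linearization and the usual semigroup interpolation (see
\cite[Section~6]{BBBC}) give
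\begin{equation}\label{eq:chain}
  2\CP\leq\CLS\leq2K^2 .
\end{equation}

\subsection*{Main results}

Throughout, $c$ and $C$ are positive universal constants.

\begin{theorem}[Upper bound]\label{th:up}
  For every connected nilpotent Lie group of dimension $n\geq2$ and step $s$,
  and every choice of the generators $X_1,\dots,X_d$,
  \[
  K\leq n^{Cs}\qquad\text{and}\qquad\CLS\leq n^{Cs}.
  \]
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:low}\leavevmode
  \begin{enumerate}
  \item[(i)] For all $s\geq2$ and $n\geq s^C$, there is a Carnot group of step
    at most $s$ and dimension at most $n$ with $\CP\geq n^{cs}$.
  \item[(ii)] For all large $s$, there is a Carnot group of rank two, step $s$
    and dimension $\lceil3s/2\rceil$ with $\CP\geq\e^{s/150}$.
  \end{enumerate}
\end{theorem}

Let $\CLS(n,s)$ be the supremum of $\CLS$ over all groups of dimension at most
$n$ and step at most $s$, and over all choices of generators. The two theorems
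and \eqref{eq:chain} give the following.

\begin{corollary}[Worst constant]\label{co:}
  If $s\geq2$ and $n\geq s^C$, then
  \[
  c\,s\log n\leq\log\CLS(n,s)\leq C\,s\log n .
  \]
  For all large $n$, we have $cn\leq\log\sup_s\CLS(n,s)\leq Cn\log n$. The same
  bounds hold for $K$ and for $\CP$.
\end{corollary}

The proof of Theorem~\ref{th:up} starts from the next estimates. In contrast
with $\CLS$, their constants are polynomial in the dimension whatever the step.

\begin{theorem}[Bridge control]\label{th:bridge}
  Let $G$ be a Carnot group of dimension $n\geq2$ and let $B=n^C$. For all
  $x\in G$ and $0\leq a<a+t\leq1$,
  \begin{equation}\label{eq:bridge}
    \Esp\Bigl(\exp\frac{|H_a^{-1}H_{a+t}|^2}{16t}\Bigm|H_1=x\Bigr)
    \leq\exp\bigl(B(1+t|x|^2)\bigr).
  \end{equation}
  Moreover, for all $x\in G$ and $t>0$,
  \begin{equation}\label{eq:time}
    \frac{|x|^2}{Bt}-B\leq t\,\partial_t\log p_t(x)\leq B\Bigl(1+\frac{|x|^2}{t}\Bigr).
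  \end{equation}
\end{theorem}

\subsection*{Structure of the paper}

Section~\ref{se:comp} compares these results with earlier ones.
Theorem~\ref{th:bridge} is proved in Section~\ref{se:bridge},
Theorem~\ref{th:up} for Carnot groups in Section~\ref{se:up}, and
Theorem~\ref{th:low} in Section~\ref{se:low}. Section~\ref{se:nil} extends
Theorem~\ref{th:up} to all nilpotent groups.

\section{Discussion and comparison with earlier results}
\label{se:comp}

\subsubsection*{Novelty}

Driver and Melcher \cite{DM} proved $L^p$ gradient bounds, $p>1$, on the
Heisenberg group, and Melcher \cite{Mel} extended them to Lie groups by
Malliavin calculus. The finiteness of $K$ was obtained for the Heisenberg group
in \cite{Li,BBBC}, for H-type groups in \cite{Eld,HL}, and for further groups of
step two in \cite{MZ}. Dimension free inequalities are known for groups built
from low dimensional ones by products and quotients, such as the non-isotropic
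Heisenberg groups \cite{GL,BGS}. To our knowledge, Theorem~\ref{th:up} is the
first bound which is polynomial in the dimension in every fixed step.
Theorem~\ref{th:low} shows that the degree has to grow linearly with the step,
and that no subexponential bound holds for all Carnot groups.

\subsubsection*{Comparison with the inequality of Baudoin and Yang}

Theorem~E of \cite{BY} states that $K<\infty$ on all Lie groups of polynomial
growth, and that on a Carnot group $K$ is bounded by an unspecified function of
$Q$. The question of the best constant is left open there. That work also
contains \eqref{eq:time} with constants depending on $Q$, and we borrow from it
the idea that a lower bound on $\partial_t\log p_t$ is what controls the tails.
Its proof goes through volume doubling, whose constant is $2^Q$, and through
Harnack inequalities. Ours uses neither these tools nor the results of
\cite{BY}.

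\subsubsection*{Comparison with the inequality of Bonnefont, Chafaï and Herry}

The squared Malliavin gradient of $f(H_1)$ is
\[
\sum_{i=1}^d\int_0^1\bigl(\widehat{\Ad_{H_t}X_i}\,f\bigr)(H_1)^2\dd t .
\]
On the Heisenberg group this is, up to sign conventions, the energy of
\cite[Theorem~1.1]{BCH}. In Section~\ref{se:up} we invert this quadratic form
with explicit constants. By Jensen's inequality, \eqref{eq:bridge} gives
\[
\Esp(|H_t|^2\mid H_1=x)\leq16B\,(t+t^2|x|^2),
\]
which extends \cite[Lemma~4.1]{BCH} to all Carnot groups. As in that lemma, we
absorb a weight by giving the heat kernel slightly more time. The sharp kernel
estimates used in \cite{BCH} are not needed.

\subsubsection*{Origin of the lower bounds}

In a product of random matrices, the most expanded direction freezes
exponentially fast \cite{Fur}. A function of $H_1$ which approximates such a
direction is therefore almost determined by the beginning of the path, and this
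is incompatible with a good Poincaré inequality. A Taylor expansion of order $s$
gives precision $\e^{-cs}$. To reach $n^{-cs}$ we combine two ideas from other
fields, the zero dynamics of a control system \cite{Isi} and the random
sketching of a least squares problem \cite{Sar}. The additional Brownian
coordinates serve both as controls and as sketches.

\subsubsection*{Extensions and open questions}

The bound on $K$ also yields reverse logarithmic Sobolev, Cheeger and Bobkov
inequalities with constants $n^{Cs}$, by the arguments of
\cite[Section~6]{BBBC}. We do not determine the exact degree for any given step,
nor the optimal constant of the Heisenberg group. We do not know whether the
factor $\log n$ is needed in the second part of Corollary~\ref{co:}.

\section{Proof of Theorem~\ref{th:bridge}}
\label{se:bridge}

In this section and the next, $G$ is a Carnot group. The letter $B$ stands for
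$n^C$ and the letter $A$ for $n^{Cs}$, where $C$ may change from line to line.
Constants with a subscript are fixed. We write $\|\cdot\|_q$ for the $L^q$ norm
of a random variable, or of a function under $\gamma_1$, and
\[
\rho_t(x)=1+\frac{|x|^2}{t},\qquad\rho=\rho_1,\qquad
\Esp^x=\Esp(\,\cdot\mid H_1=x).
\]
Recall that $p_1$ is a positive Schwartz function \cite{VSC}. Since $H_1$ is a
smooth nondegenerate Wiener functional, every derivative of $p_1$ divided by
$p_1$ has all its moments under $\gamma_1$ \cite[Chapter~2]{Nua}. These
qualitative facts justify the differentiations and integrations by parts below.

The convolution $u*v(x)=\int u(y)v(y^{-1}x)\dd y$ satisfies
\begin{equation}\label{eq:conv}
  Z(u*v)=u*Zv,\qquad \hat Z(u*v)=\hat Zu*v,\qquad Zu*v=u*\hat Zv .
\end{equation}
By scaling, $-\int p_t\log p_t=\frac Q2\log t+\text{constant}$. Differentiating
and using the symmetry of $p_t$, we get the identity of Baudoin and Bonnefont
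\cite{BB}:
\begin{equation}\label{eq:fisher}
  \sum_i\int\frac{(X_ip_t)^2}{p_t}=\sum_i\int\frac{(\hat X_ip_t)^2}{p_t}=\frac Qt .
\end{equation}

We first need the classical Gaussian bounds, with some control of the constants.

\begin{lemma}[Rough Gaussian bounds]\label{le:gauss}
  We have $\Esp\e^{|H_1|^2/4}\leq\e^B$ and
  \begin{equation}\label{eq:gauss}
    \e^{-B\rho(x)}\leq\frac{p_1(x)}{p_1(e)}\leq\e^{B-|x|^2/8}.
  \end{equation}
  Consequently there are $2\leq\kappa,B_0\leq n^C$ such that for all $t>0$ and $x\in G$,
  \begin{equation}\label{eq:gain}
    \e^{|x|^2/(16t)}\,p_t(x)\leq\e^{B_0}p_{\kappa t}(x).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\omega r^Q$ be the volume of a ball of radius $r$. For $R\geq2$, let
  $E=\{|g|<1\}$ and $F=\{R-1\leq|g|<R+2\}$. The Davies\,--\,Gaffney inequality
  \cite{Stu} states that
  $\int_EP_1\mathbf 1_F\leq\sqrt{\mathrm{vol}(E)\mathrm{vol}(F)}\,\e^{-\mathrm{dist}(E,F)^2/2}$.
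  Thus
  \[
  \Prob(R\leq|H_1|<R+1)\leq\frac1\omega\int_EP_1\mathbf 1_F\leq(R+2)^{Q/2}\e^{-(R-2)^2/2},
  \]
  which gives the first claim. The upper bound in \eqref{eq:gauss} follows, since
  $p_1=p_{1/2}*p_{1/2}$ implies
  $p_1(x)\leq2p_{1/2}(e)\Prob(|H_{1/2}|\geq|x|/2)$.

  The first claim also gives $\Prob(|H_1|\leq B)\geq\frac12$, so that
  $\omega p_1(e)\geq\e^{-B}$. Next $\int p_t^2=p_{2t}(e)$, hence
  $\int|\nabla p_{1/2}|^2=Qp_1(e)$, and $|\nabla p_1|\leq\sqrt Q\,p_1(e)$ by the
  Cauchy\,--\,Schwarz inequality. So $p_1\geq p_1(e)/2$ on the ball of radius
  $3r$, where $r=1/(6\sqrt Q)$. Chaining balls of radius $r$ along a geodesic,
  we find for $|y|\leq Nr$ that
  \[
  p_N(y)\geq(p_1(e)/2)^N(\omega r^Q)^{N-1}\geq\e^{-BN}p_1(e).
  \]
  The choice $N=\lceil\rho(x)/r^2\rceil$ and $y=\delta_{\sqrt N}x$ gives the
  lower bound in \eqref{eq:gauss}. Finally \eqref{eq:gain} follows from
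  \eqref{eq:gauss} and scaling, with $\kappa=16B$.
\end{proof}

\begin{lemma}[From moments to pointwise bounds]\label{le:transfer}
  Let $\xi$ be $H_{1/2}$ or $H_{1/2}^{-1}H_1$. If $\|u(\xi)\|_q\leq Mq^\alpha$
  for all $q\geq2$, then $\Esp^x|u(\xi)|\leq\e M(B\rho(x))^\alpha$ for all $x\in G$.
\end{lemma}

\begin{proof}
  The conditional law of $\xi$ has density at most
  $p_{1/2}(e)/p_1(x)\leq\e^{B\rho(x)}$ with respect to its law. With
  $q=B\rho(x)$ we get $(\Esp^x|u(\xi)|^q)^{1/q}\leq\e\|u(\xi)\|_q$.
\end{proof}

Let $\psi$ and $\chi$ be the values at $t=1$ of $\partial_tp_t/p_t$ and
$\partial_t^2p_t/p_t$.

\begin{lemma}[Moments of the time derivative]\label{le:psi}
  For all $q\geq2$, we have $\|\psi\|_q\leq CQq$.
\end{lemma}

\begin{proof}
  By \eqref{eq:conv}, $\psi p_1=\frac12\sum_iX_ip_{1/2}*\hat X_ip_{1/2}$. In
  other words,
  \[
  \psi(x)=\tfrac12\Esp^x\sum_i(X_i\log p_{1/2})(H_{1/2})\,(\hat X_i\log p_{1/2})(H_{1/2}^{-1}H_1).
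  \]
  Jensen's inequality, the independence of the increments and \eqref{eq:fisher}
  give $\|\psi\|_2\leq Q$. In the same way, the identity
  $\chi p_1=(\partial_tp_t*\partial_tp_t)|_{t=1/2}$ and scaling give
  \[
  \|\chi\|_q\leq4\|\psi\|_q^2 .
  \]
  We now bound $\psi^2$ by $\chi$, in the manner of \cite{LV}. For an integer
  $q\geq2$, the integral $\int(t\partial_t\log p_t)^{2q-1}p_t$ does not depend
  on $t$. Its derivative at $t=1$ vanishes, which reads
  \[
  (2q-2)\int\psi^{2q}p_1=(2q-1)\int\psi^{2q-2}(\psi+\chi)\,p_1 .
  \]
  By Hölder's inequality,
  $\|\psi\|_{2q}^2\leq\frac{2q-1}{2q-2}(\|\psi\|_q+4\|\psi\|_q^2)$. So
  $m_q=\max(1,\|\psi\|_q/q)$ satisfies
  \[
  m_{2q}^2\leq\Bigl(1+\frac1{2q-2}\Bigr)\Bigl(1+\frac1{4q}\Bigr)m_q^2 .
  \]
  The product of these factors over $q=2,4,8,\dots$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bridge}]
  By scaling it is enough to prove \eqref{eq:time} for $t=1$.

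  \emph{Upper bound in \eqref{eq:time}.} We have
  $\psi(x)=2\Esp^x\psi(\delta_{\sqrt2}H_{1/2})$. Lemmas~\ref{le:transfer} and
  \ref{le:psi} give
  \begin{equation}\label{eq:psi}
    |\psi|\leq B\rho .
  \end{equation}

  \emph{The bridge.} By \eqref{eq:psi} and scaling,
  $p_{1+h}\leq\e^{Bh\rho}p_1$ for $h\geq0$. By \eqref{eq:gain}, the left side of
  \eqref{eq:bridge} is at most
  \[
  \e^{B_0}\,\frac{p_a*p_{\kappa t}*p_{1-a-t}(x)}{p_1(x)}
  =\e^{B_0}\,\frac{p_{1+(\kappa-1)t}(x)}{p_1(x)}\leq\e^{B_0+B\kappa t\rho(x)}.
  \]
  This proves \eqref{eq:bridge}. In particular, for $k\geq1$,
  \begin{equation}\label{eq:mom}
    \Esp^x\rho_t(H_a^{-1}H_{a+t})^k\leq(Bk)^k\qquad\text{whenever }t\leq1/\rho(x).
  \end{equation}

  \emph{Semiconvexity in time.} Let $N=\lceil\rho(x)\rceil+1$. Cut $[0,1]$ into
  $N$ equal intervals, and let $\eta_j$ be the value of
  $\partial_t\log p_t|_{t=1/N}$ at the $j$-th increment of $H$. The semigroup
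  property gives $\Esp^x\eta_j=\psi(x)$, and $\Esp^x\eta_i\eta_j=\chi(x)$ for
  $i\neq j$. By \eqref{eq:psi} and \eqref{eq:mom}, $\Esp^x\eta_j^2\leq BN^2$.
  The conditional variance of $\sum_j\eta_j$ is nonnegative, so
  \[
  0\leq BN^3+N(N-1)\bigl(\chi(x)-\psi(x)^2\bigr).
  \]
  Hence $\chi-\psi^2\geq-B\rho$. By scaling,
  $\partial_t^2\log p_t\geq-B_1\rho$ for $\frac12\leq t\leq1$, with
  $1\leq B_1\leq n^C$. Therefore
  \begin{equation}\label{eq:taylor}
    \log\frac{p_{1-h}}{p_1}\geq-h\psi-\tfrac12B_1h^2\rho\qquad(0\leq h\leq\tfrac12).
  \end{equation}

  \emph{Lower bound in \eqref{eq:time}.} Now let
  $N=\lceil16B_1\kappa^2\rceil$, $t=1/(N+\kappa-1)$ and $h=(\kappa-1)t$. Then
  $Nt=1-h$ and $h\leq1/(16B_1\kappa)$. In a product of $N$ elements equal to
  $x$, some factor has norm at least $|x|/N\geq t|x|$. Applying \eqref{eq:gain}
  to this factor in $p_{1-h}=p_t^{*N}$, we get
  \[
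  p_{1-h}(x)\leq N\e^{B_0-t|x|^2/16}\,p_1(x).
  \]
  Comparing with \eqref{eq:taylor}, and noting that $1/h\leq B$, we conclude that
  \[
  \psi(x)\geq\frac{|x|^2}{16\kappa}-\frac{\rho(x)}{32\kappa}-\frac{B_0+\log N}{h}
  \geq\frac{|x|^2}{32\kappa}-B.\qedhere
  \]
\end{proof}

Let $B_2$ be the constant in \eqref{eq:time}, and let $\tau=1/(2B_2)$.
Integrating the lower bound in time gives two facts that we will use:
\begin{align}
  p_t(x)&\leq\e^{1-(1-t)|x|^2/B_2}\,p_1(x)&&(1-\tau\leq t\leq1),\label{eq:dom}\\
  \rho_t^k\,p_t&\leq(Bk)^k\,p_{(1+\tau/2)t}&&(t>0,\ k\geq1).\label{eq:abs}
\end{align}

\section{Proof of Theorem~\ref{th:up} for Carnot groups}
\label{se:up}

A \emph{Wiener polynomial of degree $k$} is an element of the sum of the Wiener
chaoses of order at most $k$. If $F$ is such a polynomial, possibly with values
in a Hilbert space, and if $D$ is the Malliavin derivative, then \cite{Nua}
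\begin{equation}\label{eq:hyper}
  \|F\|_q\leq q^{k/2}\|F\|_2\quad(q\geq2),\qquad\|DF\|_2\leq\sqrt k\,\|F\|_2 .
\end{equation}
If $F$ is real, the inequality of Carbery and Wright \cite[Theorem~8]{CW} gives
\begin{equation}\label{eq:cw}
  \Prob\bigl(|F|<(Ck)^{-k}\Esp|F|\bigr)\leq\tfrac12 .
\end{equation}
Matrices carry the Hilbert\,--\,Schmidt norm. The following lemma will be used
again in Section~\ref{se:low}.

\begin{lemma}[Inverse Gram matrix]\label{le:gram}
  Let $\nu\geq\max(s,2)$. Let $M_1,\dots,M_d$ be $\nu\times\nu$ matrices such
  that any product of $s$ of them vanishes, and let $J$ be a matrix with $\nu$
  rows. Define
  \[
  \mathrm{d}R_t=\sum_iR_tM_i\circ\mathrm{d}W^i_t,\qquad R_0=I,\qquad
  \Sigma_t=\int_0^tR_rJJ^\top R_r^\top\dd r .
  \]
  Assume that $\|J\|\leq\nu^{C_0s}$, and that $\Esp\|R_t\|^2\leq\nu^{C_0s}$ and
  $\Esp\Sigma_t\geq(t/\nu)^{C_0s}I$ for $t\leq1$. Then
  $\|\Sigma_1^{-1}\|_q\leq(\nu q)^{Cs}$ for all $q\geq2$, where $C$ depends only
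  on $C_0$.
\end{lemma}

\begin{proof}
  Fix a unit row vector $\ell$ and an integer $N\geq2$. Write
  $S(\ell):=\ell\Sigma_1\ell^\top=\sum_{j<N}S_j$, where $S_j$ is the contribution
  of $[j/N,(j+1)/N]$. Given the path up to time $j/N$, the variable $S_j$ is a
  Wiener polynomial of degree $2s$, with mean at least
  $(\nu N)^{-C_0s}\|R_{j/N}^{-1}\|^{-2}$. By \eqref{eq:cw}, with probability at
  least $1-2^{-N}$ there is a $j$ with
  \[
  S_j\geq(\nu N)^{-Cs}\|R_{j/N}^{-1}\|^{-2}.
  \]
  The matrices $R_t^{-1}$ and $R_t$ have the same law. By \eqref{eq:hyper} with
  $q=2N$, we have $\max_j\|R_{j/N}^{-1}\|\leq(\nu N)^{Cs}$ with probability at
  least $1-N4^{-N}$. So $\Prob(S(\ell)<(\nu N)^{-Cs})\leq2^{1-N}$ for all
  $N\geq2$. Summing over $N$ gives
  \[
  \|1/S(\ell)\|_q\leq(\nu q)^{Cs}\qquad(q\geq2).
  \]

  Let $\lambda_-\leq\lambda_+$ be the extreme eigenvalues of $\Sigma_1$. Adding
  an arbitrarily small multiple of $I$, we may assume that $\lambda_->0$. We have
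  $S\leq4\lambda_-$ within distance $r=(\lambda_-/\lambda_+)^{1/2}$ of a unit
  eigenvector for $\lambda_-$. This cap has measure at least $(r/3)^\nu$ for the
  uniform probability $\mathrm{d}\ell$ on the sphere. Hence, for $q\geq\nu$,
  \[
  \lambda_-^{-q}\leq(144\lambda_+)^q\int S(\ell)^{-2q}\dd\ell .
  \]
  By \eqref{eq:hyper}, $\|\lambda_+\|_{2q}\leq\|\tr\Sigma_1\|_{2q}\leq(\nu q)^{Cs}$.
  The Cauchy\,--\,Schwarz inequality proves the lemma for $q\geq\nu$, and the
  case $q<\nu$ follows by monotonicity.
\end{proof}

\subsubsection*{An adapted norm}
For $\ell\in\fg^*$, let
\[
\Phi_\ell(t)=\sum_i\int_0^t\Esp\,\ell(\Ad_{H_r}X_i)^2\dd r .
\]
By scaling, this nondecreasing function is a polynomial in $t$ of degree at most
$s$. The vectors $\Ad_gX_i$ span $\fg$, so $\|\ell\|^2:=\Phi_\ell(1)$ defines a
Euclidean norm on $\fg^*$. We equip $\fg$ with the dual norm. Chebyshev's
inequality states that $\sup_{[0,b]}|\Phi|\leq(4b/a)^s\sup_{[0,a]}|\Phi|$ for
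$0<a\leq b$ and any polynomial $\Phi$ of degree at most $s$. Hence
\begin{equation}\label{eq:cheb}
  \Phi_\ell(t)\geq(t/4)^s\|\ell\|^2\quad(t\leq1),\qquad
  \Phi_\ell(t)\leq(4t)^s\|\ell\|^2\quad(t\geq1).
\end{equation}
Scaling gives $\|\ell\circ\delta_r\|^2=\Phi_\ell(r^2)$. The Markov property gives
$\Esp\|\ell\circ\Ad_{H_t}\|^2=\Phi_\ell(1+t)-\Phi_\ell(t)$. Markov's inequality
for polynomials gives $\sum_i\ell(X_i)^2=\Phi_\ell'(0)\leq2s^2\|\ell\|^2$.
Therefore
\begin{equation}\label{eq:norm}
  \|\delta_rZ\|\leq(2r)^s\|Z\|\quad(r\geq1),\qquad
  \Esp\|\Ad_{H_t}\|^2\leq8^sn\quad(t\leq1),\qquad\|X_i\|\leq2s .
\end{equation}

\begin{lemma}[Space derivatives]\label{le:space}
  For all $Z\in\fg$, $x\in G$ and $1\leq i\leq d$,
  \begin{equation}\label{eq:space}
    \|\Ad_x\|\leq A\rho(x)^s,\qquad
    |\hat Zp_1|\leq A\|Z\|\rho^{Cs}p_1,\qquad
    |\nabla\hat X_ip_1|\leq A\rho\,p_1 .
  \end{equation}
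\end{lemma}

\begin{proof}
  We have
  $\|\Ad_x\|\leq\frac12\Esp^x(\|\Ad_{H_{1/2}}\|^2+\|\Ad_{H_{1/2}^{-1}H_1}\|^2)$.
  The first bound then follows from \eqref{eq:norm}, \eqref{eq:hyper} and
  Lemma~\ref{le:transfer}.

  Let $(Z_a)$ be an orthonormal basis of $\fg$. Let $u^a\in L^2([0,1],\dR^d)$ be
  the adapted process $u^a_i(t)=\langle\Ad_{H_t}X_i,Z_a\rangle$, and let
  $\Sigma_{ab}=\langle u^a,u^b\rangle$. By \eqref{eq:cheb} and \eqref{eq:norm},
  Lemma~\ref{le:gram} applies with $M_i=\ad X_i$ and $J=(X_1,\dots,X_d)$. So
  $\|\Sigma^{-1}\|_q\leq(nq)^{Cs}$. We have
  $D(f(H_1))=\sum_a\hat Z_af(H_1)\,u^a$. With $Y=\Sigma^{-1}Z$, integration by
  parts on the Wiener space gives
  \[
  -(\hat Z\log p_1)(H_1)=\sum_a\Esp\Bigl(Y_a\int_0^1u^a\cdot\mathrm{d}W-\langle DY_a,u^a\rangle\Bigm|H_1\Bigr),
  \qquad DY=-\Sigma^{-1}(D\Sigma)Y .
  \]
  Apart from $\Sigma^{-1}$, all the random factors are Wiener polynomials of
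  degree $2s$, and $\sum_a\Esp\|u^a\|^2=n$. By \eqref{eq:hyper} and Hölder's
  inequality, $\|\hat Z\log p_1\|_q\leq(nq)^{Cs}\|Z\|$. By \eqref{eq:norm} the
  same holds at time $\frac12$. Since
  $\hat Z\log p_1(x)=\Esp^x(\hat Z\log p_{1/2})(H_{1/2})$,
  Lemma~\ref{le:transfer} gives the second bound.

  By scaling and symmetry, it follows that
  \begin{equation}\label{eq:hor}
    |\hat X_ip_t|+|\nabla p_t|\leq At^{-1/2}\rho_t^{Cs}p_t .
  \end{equation}
  Now take $t=1/(3\rho(x))$ in the identity
  $\nabla\hat X_ip_1=\hat X_ip_t*p_{1-2t}*\nabla p_t$. This gives
  \[
  \frac{|\nabla\hat X_ip_1(x)|}{p_1(x)}\leq\frac At\,
  \Esp^x\bigl(\rho_t(H_t)^{Cs}\rho_t(H_{1-t}^{-1}H_1)^{Cs}\bigr),
  \]
  and the third bound follows from \eqref{eq:mom}.
\end{proof}

The next lemma trades a derivative in any direction for horizontal gradients at
other times. Its proof is an analytic form of the forward and backward
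decomposition of Lyons and Zheng \cite{LZ}.

\begin{lemma}[Short time gradient bound]\label{le:flux}
  For all $f\in\mathcal C_c^\infty(G)$, $Z\in\fg$ and $g\in G$,
  \[
  |ZP_{\tau/4}f(g)|\leq A\|Z\|\int_0^1P_{\theta t}|\nabla f|(g)\,\frac{\mathrm{d}t}{\sqrt{t(1-t)}},
  \qquad\text{where }\theta=\Bigl(1+\frac\tau2\Bigr)\frac\tau4\leq\frac\tau2 .
  \]
\end{lemma}

\begin{proof}
  By left invariance we may take $g=e$. Since $1/\tau\leq B$, the dilation from
  time $\tau/4$ to time $1$ multiplies $\|Z\|$ by at most $A$, by
  \eqref{eq:norm}. So it suffices to prove the inequality with $P_1$ in place of
  $P_{\tau/4}$ and $1+\tau/2$ in place of $\theta$.

  Let $w=-\hat Z\log p_1$, $w_t=P_{1-t}w$ and $\varphi(t)=\int fw_tp_t$. Then
  $\varphi(1)=ZP_1f(e)$ and $\varphi(0^+)=f(e)\int wp_1=0$. Moreover
  \[
  \varphi'(t)=\frac12\int\nabla f\cdot(p_t\nabla w_t-w_t\nabla p_t).
  \]
  We have $\rho(gh)\leq2\rho(g)\rho(h)$, and $\Esp\rho(H_t)^k\leq(Bk)^k$ for
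  $t\leq1$ by Lemma~\ref{le:gauss}. So \eqref{eq:space} gives
  $(P_{1-t}w^2)^{1/2}\leq A\|Z\|\rho^{Cs}$. This bounds $|w_t|$. It also bounds
  $\nabla w_t$, because \eqref{eq:fisher} implies
  $|\nabla w_t|^2\leq\frac Q{1-t}P_{1-t}w^2$. Together with \eqref{eq:hor},
  \[
  |\varphi'(t)|\leq\frac{A\|Z\|}{\sqrt{t(1-t)}}\int|\nabla f|\,\rho_t^{Cs}p_t .
  \]
  We conclude with \eqref{eq:abs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up} for Carnot groups]
  By \eqref{eq:chain}, invariance, scaling and a cutoff, it suffices to show that
  $|X_iP_1f(e)|\leq AP_1|\nabla f|(e)$ for $f\in\mathcal C_c^\infty(G)$. Let
  $a=1-\tau$ and $b=1-3\tau/4$.

  \emph{Up to time $b$.} With $Z_g=\Ad_{g^{-1}}X_i$, we have
  \[
  X_iP_bf(e)=\int(Z_gP_{\tau/4}f)(g)\,p_a(g)\dd g .
  \]
  By \eqref{eq:space} and \eqref{eq:abs}, $\|Z_g\|p_a(g)\leq Ap_{a'}(g)$, where
  $a'=(1+\tau/2)a$ lies in $[1-\tau,1-\tau/2]$. Lemma~\ref{le:flux} and
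  \eqref{eq:dom} give
  \[
  |X_iP_bf(e)|\leq A\sup_{1-\tau\leq t\leq1}P_t|\nabla f|(e)\leq AP_1|\nabla f|(e).
  \]

  \emph{From time $b$ to time $1$.} We have $X_iP_tf(e)=-\int f\hat X_ip_t$, and
  $\hat X_ip_t$ solves the heat equation. Hence
  \[
  X_iP_1f(e)-X_iP_bf(e)=\frac12\int_b^1\!\!\int\nabla f\cdot\nabla\hat X_ip_t\dd x\dd t .
  \]
  By the last bound in \eqref{eq:space}, scaling and \eqref{eq:dom},
  \[
  \int_b^1|\nabla\hat X_ip_t(x)|\dd t\leq A\,p_1(x)\,\rho(x)\int_b^1\e^{-(1-t)|x|^2/B_2}\dd t
  \leq A\,p_1(x).\qedhere
  \]
\end{proof}

\section{Proof of Theorem~\ref{th:low}}
\label{se:low}

\subsection*{A function which remembers the past}

Let
\[
\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Omega_t=\sigma_1W^1_t+\sigma_2W^2_t .
\]
Define the iterated integrals $g_0=I$ and
$g_j(u,t)=\int_u^tg_{j-1}(u,r)\circ\mathrm{d}\Omega_r$. For a parameter $z$, the
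process $U_t=\sum_{j\geq0}z^jg_j(0,t)$ solves
\begin{equation}\label{eq:U}
  \mathrm{d}U=zU\circ\mathrm{d}\Omega=zU\dd\Omega+z^2U\dd t,\qquad U_0=I .
\end{equation}
Itô's formula gives $\Esp\|U_t\|^2\leq2\e^{4|z|^2t}$, also for complex $z$. By
Cauchy's estimates and scaling,
\begin{equation}\label{eq:gj}
  \|g_j(0,t)\|_2\leq\sqrt2\,\e^{2r^2}r^{-j}t^{j/2}\qquad\text{for all }r>0 .
\end{equation}
From now on $z$ is a large real number, so that $U_t\in\mathrm{SL}_2(\dR)$.

\begin{lemma}[Reconstruction forces a large constant]\label{le:memory}
  Let $G$ be a Carnot group of rank $d\geq2$. Suppose that a measurable function
  $\hat U$ of $H_1$ satisfies $\Esp\min(1,\|\hat U-U_1\|^2)\leq C\e^{-z^2}$. If
  $z$ is larger than a universal constant, then $\CP\geq\e^{z^2/5}$.
\end{lemma}

\begin{proof}
  Let $\partial_i$ be the derivative along $U\mapsto U\e^{\veps\sigma_i}$, so that
  \eqref{eq:U} has generator $\frac{z^2}2(\partial_1^2+\partial_2^2)$. On
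  $\mathrm{SL}_2(\dR)$, the function $T=\|U\|^2$ satisfies $\partial_i^2T=4T$ and
  $\sum_i(\partial_iT)^2=4(T^2-4)$. Hence
  $\sum_i\partial_i^2T^{-1/2}\leq-T^{-1/2}$, and
  \begin{equation}\label{eq:escape}
    \Esp\|U_t\|^{-4}\leq\Esp\|U_t\|^{-1}\leq\e^{-z^2t/2}.
  \end{equation}
  The function $F(U)=\tr(\sigma_1UU^\top)/(1+\|U\|^2)$ is bounded and Lipschitz
  on all $2\times2$ matrices. For $U\in\mathrm{SL}_2(\dR)$, let $a\geq1$ be the
  top singular value, with left and right unit singular vectors $\mathsf u$ and
  $\mathsf v$. Then
  \[
  U\e^{2\veps\sigma_i}U^\top=a^2\langle\mathsf v,\e^{2\veps\sigma_i}\mathsf v\rangle\,\mathsf u\mathsf u^\top+O(1),
  \]
  where the remainder and its first two derivatives at $\veps=0$ are bounded. It
  follows that
  \[
  |F-\langle\mathsf u,\sigma_1\mathsf u\rangle|+|\partial_iF|+|\partial_i^2F|\leq C\|U\|^{-2}.
  \]
  The law of $U_1$ is invariant under conjugation by rotations, so $\mathsf u$ can
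  be taken uniform on the circle. By \eqref{eq:escape}, $\Var F(U_1)\to\frac12$
  as $z\to\infty$. Let $f(H_1)=F(\hat U)$. Itô's formula, \eqref{eq:escape} and
  the assumption give
  \[
  \|f(H_1)-F(U_{1/2})\|_2^2\leq Cz^4\e^{-z^2/4}.
  \]

  Let $\cV(t)=\Var_{\gamma_t}(P_{1-t}f)$. Then $\cV(1)-\cV(\frac12)$ is the mean
  conditional variance of $f(H_1)$ given the path up to time $\frac12$. It is
  thus at most $Cz^4\e^{-z^2/4}$, and $\cV(\frac12)\geq\frac14$ for large $z$. On
  the other hand, for $\frac12\leq t<1$,
  \[
  \cV'(t)=\Esp_{\gamma_t}|\nabla P_{1-t}f|^2\geq\frac{\cV(t)}{\CP\,t}\geq\frac1{4\CP}.
  \]
  So $1/(8\CP)\leq Cz^4\e^{-z^2/4}$.
\end{proof}

For $k\geq1$, let $M_i$ be the block matrix with $(k+1)\times(k+1)$ blocks of
size two, with $\sigma_i$ on the superdiagonal and zero elsewhere. The solution
$R(u,t)$ of $\mathrm{d}R=\sum_iRM_i\circ\mathrm{d}W^i$ started from $I$ at time
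$u$ has $g_j(u,t)$ on its $j$-th superdiagonal.

\begin{proof}[Proof of Theorem~\ref{th:low}\,(ii)]
  Take $k=s$. The matrices $M_1$ and $M_2$ generate a stratified Lie algebra of
  step $s$, whose layers have dimensions $2,1,2,1,\dots$ The Brownian motion of
  the corresponding Carnot group is $H_t=R(0,t)$. So
  $\hat U=\sum_{j\leq s}z^jg_j(0,1)$ is a function of $H_1$. With $z^2=s/30$ and
  $r=\e z$ in \eqref{eq:gj}, we get $\|\hat U-U_1\|_2\leq C\e^{-s/2}$.
  Lemma~\ref{le:memory} gives the result.
\end{proof}

\subsection*{Reconstruction by least squares}

We turn to (i). Let $\veps>0$ be a small universal constant, to be fixed at the
end. The constants $C$ below do not depend on it. Take integers $k\geq1/\veps$
and $N\geq k^{1/\veps}$, and define $z$ and $\Lambda$ by
\[
\Lambda=\e^{z^2}=N^{\veps k}.
\]
Then $N\leq\Lambda$, $k^k\leq\Lambda$, $z^k\leq k!\,\e^z\leq\Lambda^2$ and
$z^2\leq N/4$. We call an event \emph{likely} if its probability is at least
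$1-C/\Lambda$. By Markov's inequality, a nonnegative random variable is likely to
be at most $\Lambda$ times its mean. Let
\[
m=32(k+1)N,\qquad m'=16(m+1).
\]
If $p\geq16r$, the singular values of a standard Gaussian $p\times r$ matrix lie
in $[\frac12\sqrt p,\frac32\sqrt p]$ with probability at least $1-2\e^{-p/32}$
\cite[Theorem~II.13]{DS}. For $p=m$ and for $p=m'$, this event is likely.

\subsubsection*{The group}
Let $w^1,\dots,w^m$ be planar Brownian motions, written as rows, and let
$y^1,\dots,y^{m'}$ be real Brownian motions. We take them independent of each
other and of $\Omega$. For $1\leq a\leq m$, define the row
$\xi^a=(\xi^a_0,\dots,\xi^a_k)\in(\dR^2)^{k+1}$ by
\[
\xi^a_j(t)=\int_0^t\mathrm{d}w^a_u\,g_j(u,t),\qquad\text{that is,}\qquad
\xi^a_0=w^a,\quad\mathrm{d}\xi^a_j=\xi^a_{j-1}\circ\mathrm{d}\Omega .
\]
Let $\xi$ be the matrix with rows $\xi^1,\dots,\xi^m$, and consider
\[
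H_t=\begin{pmatrix}
  I&\xi(t)&\bigl(\int_0^t\xi\dd y^b\bigr)_{b\leq m'}\\[2pt]
  0&R(0,t)&\bigl(\int_0^tR(0,\cdot)\dd y^b\bigr)_{b\leq m'}\\[2pt]
  0&0&I
\end{pmatrix}.
\]
This is a left-invariant Brownian motion, with one generating matrix for each of
the $2+2m+m'$ driving coordinates. Give degree $0$ to the first block of indices,
and degrees $j+1$ and $j+2$ to the indices of level $j$ in the second and third
blocks. Every generator raises the degree by one. So $H$ is the Brownian motion
of a Carnot group of step at most $k+2$. The matrices have size at most
$Ck^2N\leq N^2$, so the group has dimension at most $N^4$.

\subsubsection*{The control problem}
Fix a unit row vector $v\in\dR^2$, and let
\[
\Xi(t)=(z^{k-j}vU_t)_{0\leq j\leq k},\qquad\xi^0(t)=\Xi(0)R(0,t).
\]
For $\theta\in\dR^{m+1}$, set $\xi^\theta=\sum_{a=0}^m\theta_a\xi^a$ and
\[
\alpha^\theta=\xi^\theta_{k-1}-z\xi^\theta_k,\qquad
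\beta^\theta=\xi^\theta_{k-2}-z\xi^\theta_{k-1},\qquad
\cE(\theta)=\int_0^1\bigl(|\alpha^\theta|^2+|\beta^\theta|^2\bigr)\dd t+N^{-k}|\theta|^2 .
\]
If $\alpha^\theta$ vanished identically, $\xi^\theta_k$ would solve the same
equation as $U$. We show that $\cE$ can be made very small, that this is enough,
and that $\cE$ can be read from $H_1$ up to a constant factor.

\begin{lemma}[Approximate zero dynamics]\label{le:ls}
  The following three events are likely.
  \begin{enumerate}
  \item[(a)] There is $\theta$ with $\theta_0=1$ and $\cE(\theta)\leq\Lambda^CN^{-k}$.
  \item[(b)] For all $\theta$, we have $|\xi^\theta_k(1)-\theta_0vU_1|^2\leq\Lambda^C\cE(\theta)$.
  \item[(c)] For all $\theta$, we have
    $\frac14\cE(\theta)\leq\hat\cE(\theta)\leq\frac94\cE(\theta)$, where
    \[
    \hat\cE(\theta)=\frac1{m'}\sum_{b=1}^{m'}
    \Bigl(\Bigl|\int_0^1\alpha^\theta\dd y^b\Bigr|^2+\Bigl|\int_0^1\beta^\theta\dd y^b\Bigr|^2\Bigr)
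    +N^{-k}|\theta|^2 .
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{Proof of \textup{(a)}.} Let $t_i=i/N$. For $t\in[t_{i-1},t_i]$ and
  $1\leq a\leq m$, put
  \[
  \eta^i(t)=\Xi(t)-\Xi(t_{i-1})R(t_{i-1},t),\qquad
  \Theta^{a,i}(t)=\xi^a(t)-\xi^a(t_{i-1})R(t_{i-1},t).
  \]
  Their components are
  \[
  \eta^i_j(t)=z^{k-j}vU_{t_{i-1}}\sum_{l>j}z^lg_l(t_{i-1},t),\qquad
  \Theta^{a,i}_j(t)=\int_{t_{i-1}}^t\mathrm{d}w^a_u\,g_j(u,t).
  \]
  A tilde will indicate that component $j$ is multiplied by $N^{(j+1)/2}$. By
  \eqref{eq:gj} with $r=1$, and since $z^2\leq N/4$,
  \begin{equation}\label{eq:local}
    \Esp|\tilde\eta^i(t)|^2+\Esp|\tilde\Theta^{a,i}(t)|^2\leq\Lambda^C .
  \end{equation}

  Given $\Omega$, the vectors $\tilde\Theta^{a,i}(t_i)$ are independent, centered
  and Gaussian, with a covariance $\Gamma_i$ which does not depend on $a$. By
  scaling, time reversal and the symmetry of $\sigma_1$ and $\sigma_2$, each
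  $\Gamma_i$ has the law of the quadratic form
  \[
  (\ell_0,\dots,\ell_k)\longmapsto\int_0^1\Bigl|\sum_j\ell_jg_j(0,t)\Bigr|^2\dd t .
  \]
  Up to the order of the coordinates, this is the matrix $\Sigma_1$ of
  Lemma~\ref{le:gram}, with $\nu=2(k+1)$, $s=k+1$, and $J$ made of the last two
  columns of the identity. Let us check the assumptions. The bound on $R$ follows
  from \eqref{eq:gj}. By \eqref{eq:U}, $U_t=\e^{z^2t}\sum_jz^jI_j(t)$, where the
  $I_j$ are the iterated Itô integrals of $\Omega$. Thus
  $\sum_j\ell_jg_j(0,t)=\sum_j\ell_j'I_j(t)$ with $\ell'=\e^{tS}\ell$, where $S$
  shifts the indices by two. The $I_j$ are orthogonal and
  $\Esp|\ell'_jI_j(t)|^2=(2t)^j|\ell_j'|^2/j!$. So for $t\leq1$,
  \[
  \Esp\Bigl|\sum_j\ell_jg_j(0,t)\Bigr|^2\geq\frac{t^k}{\e^2k!}|\ell|^2 .
  \]
  Lemma~\ref{le:gram} now gives $\|\Gamma_i^{-1}\|_2\leq k^{Ck}\leq\Lambda^C$.

  Consider the $m\times2(k+1)N$ matrix with rows
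  $(\tilde\Theta^{a,i}(t_i))_{i\leq N}$. It is a standard Gaussian matrix times
  $\mathrm{diag}(\Gamma_i^{1/2})$, so its least singular value is likely to be
  at least $\Lambda^{-C}$. In view of \eqref{eq:local}, it is likely that some
  $\theta$ with $\theta_0=1$ and $|\theta|\leq\Lambda^C$ satisfies
  \[
  \sum_{a=1}^m\theta_a\Theta^{a,i}(t_i)=\eta^i(t_i)\qquad\text{for }1\leq i\leq N .
  \]
  By induction $\xi^\theta(t_i)=\Xi(t_i)$ for all $i$, and
  $\xi^\theta-\Xi=\sum_{a\geq1}\theta_a\Theta^{a,i}-\eta^i$ on $[t_{i-1},t_i]$.
  By the Cauchy\,--\,Schwarz inequality and \eqref{eq:local}, it is then likely
  that
  \[
  \sum_{j=0}^kN^{j+1}\int_0^1|\xi^\theta_j-\Xi_j|^2\dd t\leq\Lambda^C .
  \]
  The expressions $\alpha$ and $\beta$ vanish on $\Xi$ and involve only the
  components $j\geq k-2$. This proves (a).

  \emph{Proof of \textup{(b)}.} For fixed $\theta$ we have
  $\mathrm{d}\xi^\theta_k=(z\xi^\theta_k+\alpha^\theta)\circ\mathrm{d}\Omega$ and
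  $\mathrm{d}\alpha^\theta=\beta^\theta\circ\mathrm{d}\Omega$. Variation of
  constants gives, in Itô form,
  \begin{equation}\label{eq:duhamel}
    \xi^\theta_k(1)U_1^{-1}-\theta_0v
    =\int_0^1\alpha^\theta\dd\Omega\,U^{-1}+\int_0^1(\beta^\theta-z\alpha^\theta)U^{-1}\dd t .
  \end{equation}
  By linearity this holds for all $\theta$ simultaneously. By Doob's inequality,
  it is likely that $\sup_{t\leq1}\|U_t\|\leq\Lambda^C$, and we have
  $\|U_t^{-1}\|=\|U_t\|$. The last integral in \eqref{eq:duhamel} then has norm at
  most $\Lambda^C\cE(\theta)^{1/2}$.

  Each of the two coordinates of the stochastic integral has the form
  $\langle\theta,Y\rangle$, where $Y$ is the terminal value of a martingale in
  $\dR^{m+1}$. Let $V$ be its bracket matrix. It is likely that
  $\tr V\leq\Lambda^C$, and that
  $\langle\theta,(V+N^{-k}I)\theta\rangle\leq\Lambda^C\cE(\theta)$ for all
  $\theta$. We use the method of mixtures \cite{PKL}. Integrating the inequality
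  $\Esp\exp(\langle\theta,Y\rangle-\frac12\langle\theta,V\theta\rangle)\leq1$
  against the law $\mathcal N(0,N^kI)$ gives
  \[
  \Esp\Bigl(\det(I+N^kV)^{-1/2}\exp\bigl(\tfrac12\langle Y,(V+N^{-k}I)^{-1}Y\rangle\bigr)\Bigr)\leq1 .
  \]
  Hence it is likely that
  \[
  \langle Y,(V+N^{-k}I)^{-1}Y\rangle\leq2\log\Lambda+(m+1)\log(1+N^k\tr V)\leq\Lambda^C .
  \]
  By the Cauchy\,--\,Schwarz inequality,
  $\langle\theta,Y\rangle^2\leq\Lambda^C\cE(\theta)$ for all $\theta$. Multiplying
  \eqref{eq:duhamel} by $U_1$ proves (b).

  \emph{Proof of \textup{(c)}.} Condition on $\Omega$ and the $w^a$. As $\theta$
  varies, each of the four coordinates of $(\alpha^\theta,\beta^\theta)$ ranges
  over a subspace of $L^2[0,1]$ of dimension at most $m+1$. The Wiener integrals
  of an orthonormal basis of this subspace against $y^1,\dots,y^{m'}$ form a
  standard Gaussian matrix. The bound on its singular values gives (c).
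\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}\,(i)]
  The quadratic form $\hat\cE$ and the linear map $\theta\mapsto\xi^\theta_k(1)$
  are functions of $H_1$. Let $\hat\theta$ minimize $\hat\cE$ under the constraint
  $\theta_0=1$. By Lemma~\ref{le:ls}, it is likely that
  \[
  |\xi^{\hat\theta}_k(1)-vU_1|^2\leq\Lambda^CN^{-k}=\Lambda^{C-1/\veps}.
  \]
  We fix $\veps$ so small that the right side is at most $1/\Lambda$ and that $z$
  is large enough for Lemma~\ref{le:memory}. Letting $v$ run over the two basis
  vectors, we obtain a matrix $\hat U$ as in that lemma. Hence
  \[
  \CP\geq\Lambda^{1/5}=N^{\veps k/5}.
  \]
  If $s\geq2+1/\veps$ and $n\geq s^C$ with $C$ large, we take $k=s-2$ and
  $N=\lfloor n^{1/4}\rfloor$. This gives $\CP\geq n^{cs}$.

  For the remaining, bounded, values of $s$, a group of step two suffices.
  Consider the fields $\partial_x$ and $\partial_{w_j}+x\,\partial_{z_j}$,
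  $1\leq j\leq r$, on $\dR^{2r+1}$. By truncation the Poincaré inequality applies
  to $f=\frac1r\sum_jz_j^2$. Given the path $x$, the $z_j$ are centered Gaussian
  variables with variance $\int_0^1x_t^2\dd t$. Therefore
  \[
  \Var_{\gamma_1}(f)\geq\Var\int_0^1x_t^2\dd t=\frac13,\qquad
  \Esp_{\gamma_1}|\nabla f|^2=\frac4r\Esp\Bigl(x_1^2\int_0^1x_t^2\dd t\Bigr)=\frac{14}{3r}.
  \]
  So $\CP\geq r/14$, and we take $r=\lfloor(n-1)/2\rfloor$.
\end{proof}

\section{Extension to nilpotent groups}
\label{se:nil}

We complete the proof of Theorem~\ref{th:up}. Let $G$ be any connected nilpotent
Lie group of dimension $n\geq2$ and step $s$. Let $\lambda$ be an indeterminate,
and let $\tilde\fg$ be the subalgebra of $\fg\otimes\dR[\lambda]$ generated by
$\lambda X_1,\dots,\lambda X_d$. It is stratified by the degree in $\lambda$, it
has step $s$, and its dimension lies between $n$ and $ns\leq n^2$. Let $\tilde G$
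be the corresponding Carnot group.

Evaluation at $\lambda=1$ induces a morphism $\pi:\tilde G\to G$ which sends each
generator $\lambda X_i$ to $X_i$. Hence
\[
\tilde\nabla(f\circ\pi)=(\nabla f)\circ\pi
\qquad\text{and}\qquad
\tilde P_t(f\circ\pi)=(P_tf)\circ\pi .
\]
Applying the result of Section~\ref{se:up} to $f\circ\pi$ gives
$K\leq(n^2)^{Cs}$, and \eqref{eq:chain} gives the bound on $\CLS$.\qed

\begin{thebibliography}{99}

\bibitem{BBBC} D.~Bakry, F.~Baudoin, M.~Bonnefont and D.~Chafaï, \emph{On
    gradient bounds for the heat kernel on the Heisenberg group}, J. Funct. Anal.
  \textbf{255} (2008), 1905--1938.

\bibitem{BB} F.~Baudoin and M.~Bonnefont, \emph{Reverse Poincaré inequalities,
    isoperimetry, and Riesz transforms in Carnot groups}, Nonlinear Anal.
  \textbf{131} (2016), 48--59.

\bibitem{BGS} F.~Baudoin, M.~Gordina and R.~Sarkar, \emph{Dimension-independent
    functional inequalities by tensorization and projection arguments},
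  arXiv:2403.18799.

\bibitem{BY} F.~Baudoin and G.~Yang, \emph{Li--Yau inequalities on Dirichlet
    spaces}, arXiv:2612.09973.

\bibitem{BCH} M.~Bonnefont, D.~Chafaï and R.~Herry, \emph{On logarithmic Sobolev
    inequalities for the heat kernel on the Heisenberg group}, Ann. Fac. Sci.
  Toulouse Math. (6) \textbf{29} (2020), 335--355.

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm
    inequalities for polynomials over convex bodies in $\dR^n$}, Math. Res. Lett.
  \textbf{8} (2001), 233--248.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random
    matrices and Banach spaces}, Handbook of the geometry of Banach spaces,
  Vol.~I, North-Holland, 2001, 317--366.

\bibitem{PKL} V.~H. de la Peña, M.~J. Klass and T.~L. Lai,
  \emph{Pseudo-maximization and self-normalized processes}, Probab. Surv.
  \textbf{4} (2007), 172--192.

\bibitem{DM} B.~K. Driver and T.~Melcher, \emph{Hypoelliptic heat kernel
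    inequalities on the Heisenberg group}, J. Funct. Anal. \textbf{221} (2005),
  340--365.

\bibitem{Eld} N.~Eldredge, \emph{Gradient estimates for the subelliptic heat
    kernel on H-type groups}, J. Funct. Anal. \textbf{258} (2010), 504--533.

\bibitem{Fur} H.~Furstenberg, \emph{Noncommuting random products}, Trans. Amer.
  Math. Soc. \textbf{108} (1963), 377--428.

\bibitem{GL} M.~Gordina and L.~Luo, \emph{Logarithmic Sobolev inequalities on
    non-isotropic Heisenberg groups}, arXiv:2105.03163.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math.
  \textbf{97} (1975), 1061--1083.

\bibitem{HL} J.-Q. Hu and H.-Q. Li, \emph{Gradient estimates for the heat
    semigroup on H-type groups}, Potential Anal. \textbf{33} (2010), 355--386.

\bibitem{Isi} A.~Isidori, \emph{Nonlinear control systems}, third edition,
  Springer, 1995.

\bibitem{Li} H.-Q. Li, \emph{Estimation optimale du gradient du semi-groupe de la
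    chaleur sur le groupe de Heisenberg}, J. Funct. Anal. \textbf{236} (2006),
  369--394.

\bibitem{LV} P.-L. Lions and C.~Villani, \emph{Régularité optimale de racines
    carrées}, C. R. Acad. Sci. Paris Sér. I Math. \textbf{321} (1995),
  1537--1541.

\bibitem{LZ} T.~J. Lyons and W.~Zheng, \emph{A crossing estimate for the
    canonical process on a Dirichlet space and a tightness result}, Astérisque
  \textbf{157--158} (1988), 249--271.

\bibitem{MZ} S.-C. Mao and Y.~Zhang, \emph{On gradient estimates of the heat
    semigroups on step-two Carnot groups}, arXiv:2405.08605.

\bibitem{Mel} T.~Melcher, \emph{Hypoelliptic heat kernel inequalities on Lie
    groups}, Stochastic Process. Appl. \textbf{118} (2008), 368--388.

\bibitem{Nua} D.~Nualart, \emph{The Malliavin calculus and related topics},
  second edition, Springer, 2006.

\bibitem{Sar} T.~Sarlós, \emph{Improved approximation algorithms for large
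    matrices via random projections}, Proc. 47th IEEE Symposium on Foundations of
  Computer Science, 2006, 143--152.

\bibitem{Stu} K.-T. Sturm, \emph{Analysis on local Dirichlet spaces. II}, Osaka
  J. Math. \textbf{32} (1995), 275--312.

\bibitem{VSC} N.~Th. Varopoulos, L.~Saloff-Coste and T.~Coulhon, \emph{Analysis
    and geometry on groups}, Cambridge University Press, 1992.

\end{thebibliography}

\end{document}
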